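\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\un}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{How Stable Can Spectral Contrastive Learning Be?\\ A Sharp Law for Complete Eigenbases in Every Schatten Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigenvectors enter contrastive learning twice. The ideal features are eigenvectors of the augmentation graph, and a truncated singular value decomposition (SVD) of each image has been proposed to reduce labeling error. Both steps are unstable when eigenvalues are close. This paper determines how stable an entire eigendecomposition can be when no gap is assumed. To every real symmetric $n\times n$ matrix we assign a random orthonormal basis, each vector of which lies exactly in the spectral subspace within $\delta$ of its eigenvalue. Its distribution is Lipschitz in the Schatten $p$-norm with constant of order $\min\{p,\log n\}/\delta$, and we prove that this is optimal for every $1\le p\le\infty$. Two consequences follow. First, local labeling error $\eta$ needs to move the features by only $O(\eta\log N/\delta)$, where $N$ counts the relevant eigenvalues, and the logarithm is necessary. Second, while truncated SVD can reduce graph connectivity by an unbounded factor, a truncation accurate to within $1+\varepsilon$ needs to lose only a factor $\Theta(\varepsilon^{-2})$ under weak Gaussian augmentation, whatever the rank, image size and data distribution.
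\end{abstract}

\section{Introduction}
Contrastive learning trains an encoder to give similar outputs on two augmented views of the same image. In the framework of \citet{haochen}, the views are the vertices of an augmentation graph, and the ideal $k$ features are the first $k$ eigenvectors of its Laplacian. The error of a linear probe is then $O(\alpha/\lambda_{k+1})$. Here the labeling error $\alpha$ is the probability that augmentation changes the label, and the eigenvalue $\lambda_{k+1}$ measures connectivity.

\citet{chen} proposed to lower $\alpha$ by replacing each image with its rank-$q$ truncated SVD before augmenting it. They also argued that this may lower $\lambda_{k+1}$, and called SVD a double-edged sword. Their remedy is to compensate through the embedding dimension and through data inflation \citep{wang}. This leaves open how large the loss is and whether it must be paid at all. It also leaves open what labeling error does to the learned features themselves.

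Both questions meet the same obstacle. By the theorem of \citet{dk}, an eigenspace moves by at most the size of the perturbation divided by a spectral gap, in every unitarily invariant norm. But an image need not have a gap after its $q$-th singular value, and a graph need not have one after its $k$-th eigenvalue. Without a gap, SVD can send almost identical images far apart, and a few false positive pairs can change the features completely.

We replace the gap by a resolution $\delta$ that the user chooses. Eigenvectors whose eigenvalues are within $\delta$ of each other are mixed at random, so that the distribution of the whole basis varies as slowly as possible. The contributions are the following.

\begin{itemize}
\item \emph{A sharp perturbation law for complete eigenbases.} The best Lipschitz constant in the Schatten $p$-norm is of order $\min\{p,\log n\}/\delta$ (Theorems \ref{main} and \ref{sharp}). The result covers all $n$ vectors at once, and their orthogonality and spectral localization hold exactly. At the cost of a logarithm, one coupling serves all unitarily invariant norms (Corollary \ref{allnorms}).
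\item \emph{The effect of labeling error on the features.} The operator-norm case shows that features of resolution $\delta$ can withstand local labeling error of order $\delta/\log N$, and in general no more (Theorem \ref{features}).
\item \emph{The optimal cost of dimensionality reduction.} We obtain a stable truncation that is $(1+\varepsilon)$-optimal in every unitarily invariant norm (Theorem \ref{svd}). Its cost in connectivity is of order $\varepsilon^{-2}$, which is the least possible. The cost of exact SVD is infinite (Theorem \ref{price}).
\end{itemize}

\section{Related Works}
\textbf{Labeling Error and Connectivity.} The bound $O(\alpha/\lambda_{k+1})$ is due to \citet{haochen}. \citet{wang} used it to study generated data, and \citet{chen} applied it to compressed images. The latter work supports the possible loss of connectivity by a trace argument and does not quantify it.

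\textbf{Perturbation of Eigenvectors.} Refinements of the Davis--Kahan theorem weaken the gap condition but retain one \citep{yu,tran}. The gap-free Wedin lemma of \citet{allenzhu} shows that a leading eigenspace of one matrix nearly lies in a \emph{larger} eigenspace of the other. \citet{drineas} show that the \emph{error} of a low-rank approximation is stable without a gap. Neither statement makes the output itself stable. \citet{woodruff} bound the total change of a near-optimal subspace over a stream of row insertions.

\textbf{Stability through Randomization.} Measuring the Lipschitz constant of a randomized algorithm by a transport distance follows \citet{kumabe}. \citet{dym} show that distributions over a group can restore continuity where no continuous canonical choice exists. The closest quantitative precedent is the work of \citet{epasto} on Lipschitz soft-max functions, which select one nearly maximal coordinate of a vector. Appendix \ref{discussion} compares the results and credits the tools we use.

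\section{Preliminaries}
\textbf{Matrices.} We write $\|\cdot\|_p$ for the Schatten $p$-norm, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm. The symbol $\un{\cdot}$ denotes any unitarily invariant norm, and $\Pi_k$ is the projector onto the first $k$ coordinates. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. For random matrices $Y,Y'$, let
\[
W_p(Y,Y';\un{\cdot})=\inf\big(\E\un{Y-Y'}^p\big)^{1/p},
\]
where the infimum is over all couplings of their laws. A real symmetric matrix $S$ has eigenvalues $\theta_1\ge\dots\ge\theta_n$, and $\Theta=\diag(\theta_i)$. A matrix $X\in\R^{m\times m'}$, $m\le m'$, has singular values $s_1\ge\dots\ge s_m$.

\begin{definition}[Eigenbasis Rule]
A \emph{$\delta$-eigenbasis rule} assigns to each symmetric $S$ a random orthogonal matrix $U(S)$ with the following property. Almost surely, for every $i$, column $i$ lies in the span of the eigenvectors of $S$ with eigenvalues in $[\theta_i-\delta,\theta_i+\delta]$.
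\end{definition}

\textbf{Augmentation graphs.} An original sample $X\sim\mathcal P$ produces conditionally independent views $x,x^+$. Samples and views have labels $y_X,y_x$ in a finite set, and $\alpha=\Pr[y_x\ne y_X]$. Put $Tg(X)=\E[g(x)\mid X]$. The Laplacian $L=I-T^*T$ acts on square-integrable functions of a view and satisfies
\[
\langle g,Lg\rangle=\E\Var(g(x)\mid X).
\]
Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le1$. With finitely many views we identify $L$ with $I-D^{-1/2}AD^{-1/2}$, where $A(x,x')$ is the probability of the positive pair $(x,x')$ and $D_x=\sum_{x'}A(x,x')$.

The spectral contrastive loss of an encoder $f$ with values in $\R^k$ is
\[
\mathcal L_{spe}(f)=-2\E[f(x)^\top f(x^+)]+\E[(f(x)^\top f(x^-))^2],
\]
where $x^-$ is an independent view. We write $\mathcal E(f)$ for the least error probability with which a linear classifier on $f(x)$ predicts $y_X$.

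\section{Main Results}
All proofs are in Appendices \ref{lemmas} and \ref{proofs}.

\subsection{Optimal Stability of Eigenbases}

\begin{theorem}[Stable Eigenbases]\label{main}
For all $n$, $\delta>0$ and $1\le p<\infty$ there is a $\delta$-eigenbasis rule with $\|S-U(S)\Theta U(S)^\top\|_\infty\le\delta$ such that, for all symmetric $S,S'$,
\begin{equation}\label{eq:schatten}
W_p\big(U(S),U(S');\|\cdot\|_p\big)\lesssim\frac p\delta\,\|S-S'\|_p .
\end{equation}
For every $k\le n$ and every unitarily invariant norm, the same rule satisfies
\begin{equation}\label{eq:ui}
W_p\big(U(S)\Pi_k,U(S')\Pi_k;\un{\cdot}\big)\lesssim\frac{pN^{1/p}}\delta\,\un{S-S'} .
\end{equation}
Here $N\le n$ is the maximum, over matrices on the segment $[S,S']$, of $\#\{i:\theta_i>\theta_k-2\delta\}$.
\end{theorem}

\begin{theorem}[Sharp Law]\label{sharp}
Let $n\ge3$ and $1\le p\le\infty$. Let $c(n,p,\delta)$ be the infimum of all $c$ for which some $\delta$-eigenbasis rule satisfies $W_1(U(S),U(S');\|\cdot\|_p)\le c\|S-S'\|_p$ for all $S,S'$. Then
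\[
c(n,p,\delta)\asymp\frac{\min\{p,\log n\}}{\delta}.
\]
\end{theorem}

\begin{corollary}[All Norms at Once]\label{allnorms}
For $\gamma\in(0,1)$ there is a $\delta$-eigenbasis rule such that any $U(S)$ and $U(S')$ can be coupled so that, with probability at least $1-\gamma$,
\[
\un{U(S)-U(S')}\lesssim\frac{1+\log(n/\gamma)}{\delta}\,\un{S-S'}
\quad\text{for all unitarily invariant norms.}
\]
\end{corollary}

Three aspects of these results deserve comment.

\textbf{(1) The rule.} It is given by the explicit formula \eqref{eq:rule}. We cover the real line with two staggered families of windows and multiply an exact eigenbasis by one random rotation for each window. In the middle of its window, the rotation is exactly invariant in law, so it absorbs the arbitrarily fast motion of eigenvectors with nearly equal eigenvalues. Towards the ends of the window it fades to the identity. The main work is to make this fading Lipschitz, however many eigenvalues enter or leave the window together.

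\textbf{(2) The coupling.} It must depend on the pair $(S,S')$, since no shared random seed can give \eqref{eq:schatten} for $p=2$. To see this, let $v_i=(\cos\frac{\pi i}M,\sin\frac{\pi i}M)$ and $S_i=2\delta v_iv_i^\top$ for $0\le i\le M$. The first column of $U(S_i)$ is $\pm v_i$. As $S_M=S_0$ and $v_M=-v_0$, the sign flips at some step under every seed. The squared steps therefore sum to at least $2$, while a mean-square Lipschitz bound would give $O(1/M)$.

\textbf{(3) The dimension.} For each finite $p$ the constant is bounded independently of $n$. In the operator norm, the complete basis costs the factor $\log n$, which our lower bound already requires for the first vector alone.

\subsection{Impact of Labeling Error on the Features}
Consider a finite augmentation graph. The \emph{local labeling error} at a view is $\eta_x=\Pr[y_{x^+}\ne y_x\mid x]$, and its mean is at most $2\alpha$. The \emph{clean graph} moves the weight $A(x,x')$ of each pair with $y_x\ne y_{x'}$ to the loop $(x,x)$. It has the same degrees and no false positives. Let $L^0$ be its Laplacian.

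A $\delta$-eigenbasis rule gives orthonormal features $f(x)=D_x^{-1/2}(U_{x1},\dots,U_{xk})$, where $U=U(I-L)$. Their span contains every eigenfunction with eigenvalue below $\lambda_{k+1}-\delta$. Hence they keep the usual guarantee $\mathcal E(f)\le\alpha+4\alpha/(\lambda_{k+1}-\delta)$ when $\delta<\lambda_{k+1}$ (Lemma \ref{probe}). Let $f^0$ be the features that the same rule gives on the clean graph, and put
\[
\operatorname{dist}(f,f^0)=\sup_{|w|\le1}\big(\E_x|w^\top f(x)-w^\top f^0(x)|^2\big)^{1/2}.
\]

\begin{theorem}[Labeling Error and Features]\label{features}
\begin{enumerate}
\item For $\delta>0$ and $N\ge2$ there is a $\delta$-eigenbasis rule with the following property. If $\max_x\eta_x\le\eta$ and at most $N$ eigenvalues of $L$ are below $\lambda_k+2\delta+2\eta$, then under some coupling
\[
\E\operatorname{dist}(f,f^0)\lesssim\frac{\eta\log N}{\delta}.
\]
\item Let $\delta\le1/2$, $d\ge1$, $N=2^d(2^{d+1}-1)$ and $k=N-1$. For every $\delta$-eigenbasis rule there is an augmentation graph with $N$ views, two classes and $\max_x\eta_x\le3\delta/\log_2N$ on which $\E\operatorname{dist}(f,f^0)\ge1/16$ under every coupling.
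\end{enumerate}
\end{theorem}

The rule uses no labels. When $\eta\ll\delta/\log N$, every linear head behaves almost as it would if all false positives had been removed, whichever task the head is meant for. The upper bound does not involve the total number of views.

\subsection{Dimensionality Reduction that Preserves Connectivity}
Fix $1\le q<m$ and $\varepsilon\in(0,1]$.

\begin{definition}[$\varepsilon$-Truncation]\label{trunc}
An \emph{$\varepsilon$-truncation} is a randomized map $R$ on $\R^{m\times m'}$ that fixes all matrices of rank at most $q$. On other matrices it returns $R(X)=PX$, where $P$ is a rank-$q$ orthogonal projector such that, almost surely:
\begin{enumerate}
\item $P$ keeps every left singular vector with singular value above $(1+\varepsilon)s_{q+1}$, and annihilates every one with singular value below $s_q/(1+\varepsilon)$;
\item $s_i(X-PX)\le(1+\varepsilon)s_{q+i}(X)$ for $1\le i\le m-q$.
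\end{enumerate}
\end{definition}

\begin{theorem}[Stable Truncation]\label{svd}
For $1\le p<\infty$ there is an $\varepsilon$-truncation such that, for all $X,X'$,
\[
W_p\big(R(X),R(X');\|\cdot\|_p\big)\lesssim\frac p\varepsilon\|X-X'\|_p,\qquad
W_p\big(R(X),R(X');\|\cdot\|_\infty\big)\lesssim\frac{pm^{1/p}}\varepsilon\|X-X'\|_\infty .
\]
\end{theorem}

An $\varepsilon$-truncation retains the properties for which SVD was proposed. It equals truncated SVD whenever $s_q>(1+\varepsilon)s_{q+1}$, so the two labeling errors differ by at most the probability that this fails. It also denoises without any gap. If $X_0$ has rank at most $q$, then $\|R(X)-X_0\|_\infty\le(2+\varepsilon)\|X-X_0\|_\infty$, while the corresponding constant for SVD is $2$.

To study connectivity, let $\mathcal P$ have bounded support and let a view be
\begin{equation}\label{eq:view}
x=t(R(X))+\sigma\xi .
\end{equation}
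Here $\xi$ is standard Gaussian, and $t$ is a random $1$-Lipschitz map into a Euclidean space with $t(0)=0$, such as a crop, mask, flip or blur. Each view draws its own $R$, $t$ and $\xi$. The Gaussian means lie in a fixed ball, so $T$ is Hilbert--Schmidt.

The connectivity of the data itself is described by
\[
\mu_j=\inf_{\mathcal V}\ \sup_{F\in\mathcal V\setminus\{0\}}\frac{\E|\nabla F(X)|^2}{\E F(X)^2},
\]
where $\mathcal V$ ranges over spans of $j$ smooth functions that are linearly independent in $L^2(\mathcal P)$. When $R$ and $t$ are the identity, $\lambda_j/\sigma^2\to\mu_j$ as $\sigma\to0$ (Lemma \ref{transfer}).

\begin{definition}[Connectivity Cost]
The \emph{cost} $\kappa(R)$ is the infimum of all $\kappa>0$ such that
\[
\frac1{\lambda_j}\le1+\frac{\kappa}{\sigma^2\mu_j}\qquad\text{for all $\mathcal P$, $t$, $\sigma$ and $j$.}
\]
\end{definition}

The identity has cost $1$. Under weak Gaussian augmentation, a reduction of cost $\kappa$ divides each eigenvalue by at most $\kappa+o(1)$.

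\begin{theorem}[Optimal Cost]\label{price}
The $\varepsilon$-truncation of Theorem \ref{svd} with $p=2$ has $\kappa(R)\lesssim\varepsilon^{-2}$. Every $\varepsilon$-truncation with $\varepsilon\le1/50$ has $\kappa(R)\gtrsim\varepsilon^{-2}$, and truncated SVD has infinite cost. With the truncation of Theorem \ref{svd}, every population minimizer $f^*$ of $\mathcal L_{spe}$ satisfies
\[
\mathcal E(f^*)\lesssim\alpha_R\Big(1+\frac1{\varepsilon^2\sigma^2\mu_{k+1}}\Big),
\]
where $\alpha_R$ is the labeling error of the views \eqref{eq:view}.
\end{theorem}

The bound of \citet{chen} contains the labeling error and the connectivity of the compressed data. Ours pairs the labeling error of the \emph{compressed} data with the connectivity of the \emph{original} data.

Compressing after augmentation would also protect connectivity, but it can forfeit the benefit. Let $E_{ii}$ denote matrix units. Take two equally likely classes, $X=aE_{11}$ and $X=aE_{11}+2aE_{ii}$ with $i$ uniform in $\{2,\dots,m\}$. After adding $\sigma\xi$, their $\chi^2$-divergence is $(e^{4a^2/\sigma^2}-1)/(m-1)$. So every classifier of such views has error tending to $1/2$ as $m\to\infty$. If a rank-one $\varepsilon$-truncation with $\varepsilon<1$ comes first, thresholding the $(1,1)$ entry has error at most $e^{-a^2/(8\sigma^2)}$.

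\section{Conclusions}
We determined the optimal stability of complete eigenbases of resolution $\delta$ in every Schatten norm, with no assumption on the spectrum. The operator-norm case quantifies how labeling error changes spectral features. The Frobenius case shows that the unbounded loss of connectivity under truncated SVD comes from resolving near ties between singular values exactly. Resolving them only to relative accuracy $\varepsilon$ brings the cost down to its optimal order $\varepsilon^{-2}$.

\begin{thebibliography}{99}
\bibitem[Allen-Zhu \& Li(2016)]{allenzhu} Allen-Zhu, Z. and Li, Y. LazySVD: Even faster SVD decomposition yet without agonizing pain. \emph{NeurIPS}, 2016.
\bibitem[Ando et al.(1987)]{ando} Ando, T., Horn, R. A., and Johnson, C. R. The singular values of a Hadamard product: a basic inequality. \emph{Linear and Multilinear Algebra}, 21, 1987.
\bibitem[Bhatia(1997)]{bhatia1} Bhatia, R. \emph{Matrix Analysis}. Springer, 1997.
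\bibitem[Bhatia(2007)]{bhatia2} Bhatia, R. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem[Cacoullos(1982)]{cacoullos} Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. \emph{Annals of Probability}, 10, 1982.
\bibitem[Chen et al.(2025)]{chen} Chen, J., Chen, H., Yu, Y., and Ying, Y. How does labeling error impact contrastive learning? A perspective from data dimensionality reduction. \emph{ICML}, 2025. arXiv:2507.11161.
\bibitem[Chen et al.(2022)]{proximal} Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Davis \& Kahan(1970)]{dk} Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1970.
\bibitem[Drineas \& Ipsen(2019)]{drineas} Drineas, P. and Ipsen, I. C. F. Low-rank matrix approximations do not need a singular value gap. \emph{SIAM Journal on Matrix Analysis and Applications}, 40, 2019.
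\bibitem[Dym et al.(2024)]{dym} Dym, N., Lawrence, H., and Siegel, J. W. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem[Epasto et al.(2020)]{epasto} Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. Optimal approximation--smoothness tradeoffs for soft-max functions. \emph{NeurIPS}, 2020.
\bibitem[HaoChen et al.(2021)]{haochen} HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[Hua(1963)]{hua} Hua, L. K. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. AMS, 1963.
\bibitem[Kumabe \& Yoshida(2023)]{kumabe} Kumabe, S. and Yoshida, Y. Lipschitz continuous algorithms for graph problems. \emph{FOCS}, 2023.
\bibitem[Kuwada(2010)]{kuwada} Kuwada, K. Duality on gradient estimates and Wasserstein controls. \emph{Journal of Functional Analysis}, 258, 2010.
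\bibitem[Neretin(2002)]{neretin} Neretin, Yu. A. Hua-type integrals over unitary groups and over projective limits of unitary groups. \emph{Duke Mathematical Journal}, 114, 2002.
\bibitem[Tran \& Vu(2025)]{tran} Tran, P. and Vu, V. Davis--Kahan theorem under a moderate gap condition. arXiv:2510.22393, 2025.
\bibitem[Wang et al.(2024)]{wang} Wang, Y., Zhang, J., and Wang, Y. Do generated data always help contrastive learning? \emph{ICLR}, 2024.
\bibitem[Woodruff \& Zhou(2026)]{woodruff} Woodruff, D. P. and Zhou, S. Consistent low-rank approximation. arXiv:2603.02148, 2026.
\bibitem[Yu et al.(2015)]{yu} Yu, Y., Wang, T., and Samworth, R. J. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102, 2015.
\end{thebibliography}

\appendix
\section{Notations}
\begin{center}
\begin{tabular}{c|l}
\hline
Notation & Description\\\hline
$Y\overset d=Y'$ & equality in law\\
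$G\circ Y$ & entrywise product\\
$f^{[1]}(x,y)$ & $(f(x)-f(y))/(x-y)$, and $f'(x)$ when $x=y$\\
$\Cay(M)$ & $(I-M)(I+M)^{-1}=2(I+M)^{-1}-I$, a rotation when $M$ is skew-symmetric\\
$H$, $K$ & a Haar-distributed element of $SO(n)$, and the skew-symmetric matrix $K=\Cay(H)$\\
rotation of $E$ & an element of $SO(n)$ that fixes $E^\perp$ pointwise\\
sign matrix & a diagonal matrix with entries $\pm1$\\\hline
\end{tabular}
\end{center}

\section{Lemmas}\label{lemmas}
We freely use the Weyl and Mirsky inequalities, the min-max principle, Ky Fan dominance, the pinching inequality and the Daleckii--Krein formula \citep{bhatia1}. We also need three known facts.

\begin{lemma}[\citealp{ando,bhatia1,bhatia2}]\label{known}
\begin{enumerate}
\item If $G_{il}=\langle u_i,v_l\rangle$ for Hilbert space vectors with $|u_i||v_l|\le c$ for all $i,l$, then $\un{G\circ Y}\le c\un Y$. This applies when $G$ is positive semidefinite with diagonal at most $c$.
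\item For $0\le\beta\le\gamma$, the function $u\mapsto\cosh(\beta u)/\cosh(\gamma u)$ is positive definite.
\item (Lieb--Thirring) For $p\ge2$, $\|YZ\|_p^p\le\tr\big((Y^\top Y)^{p/2}(ZZ^\top)^{p/2}\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Smooth Multipliers]\label{mult}
Suppose $\|g(x,\cdot)\|_{H^1(\R)}\le c$ for every $x$. Then $\un{(g(\theta_l,\theta_i)Y_{il})_{i,l}}\le c\un Y$ for all real $\theta_1,\dots,\theta_n$. For smooth $f$, the kernel $g=f^{[1]}$ satisfies the hypothesis with $c=2\|f'\|_{L^2}+\|f''\|_{L^2}$, and $\un{f(S)-f(S')}\le c\un{S-S'}$.
\end{lemma}
\begin{proof}
Evaluation at a point has norm at most $1$ on $H^1(\R)$, so Lemma \ref{known}(1) gives the first claim. For the second, apply Minkowski's inequality to $f^{[1]}(x,y)=\int_0^1f'(x+u(y-x))\,du$ and to its derivative in $y$. The last claim follows by integrating the Daleckii--Krein formula along $[S,S']$.
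\end{proof}

\begin{lemma}[Exact Invariance]\label{inv}
We have $-K\overset d=K$, and $QKQ^\top\overset d=K$ for all $Q\in O(n)$. Let $0\preceq B\preceq I$ and $O=\Cay(BKB)$. Then $O^\top\overset d=O$, and $QO\overset d=O\overset d=OQ$ for every rotation $Q$ of $\ker(I-B)$.
\end{lemma}
\begin{proof}
Haar measure is invariant under inversion and under conjugation by $O(n)$. This gives the claims about $K$ and $O^\top$. By continuity we may assume that $B$ is invertible. Put
\[
C=(I-B^2)(I+B^2)^{-1},\qquad D=2B(I+B^2)^{-1},
\]
so that $C^2+D^2=I$ and $\|C\|_\infty<1$. We have $B^{-2}+K=B^{-2}(I+B^2)(I+CH)(I+H)^{-1}$. Inverting this and writing $I+H=(I+CH)+(I-C)H$ gives
\begin{equation}\label{eq:mobius}
O=C+DH(I+CH)^{-1}D .
\end{equation}
A rotation $Q$ of $\ker(I-B)$ commutes with $D$ and satisfies $QC=CQ=C$. So replacing $H$ by $QH$ in \eqref{eq:mobius} replaces $O$ by $QO$. Right invariance follows by transposition.
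\end{proof}

\begin{lemma}[Dimension-Free Fading]\label{fade}
If $B=\diag(b_i)$ with $b_i\in[0,1]$ and $O=\Cay(BKB)$, then $\E(I-O)(I-O)^\top\preceq20B^{2/3}$.
\end{lemma}
\begin{proof}
Assume that $n\ge2$ and, by continuity, that $B$ is invertible. Conjugation by sign matrices shows that $\E O$ is diagonal. Since $(I-O)(I-O)^\top=2I-O-O^\top$, it suffices to prove $u:=\E(1-O_{11})\le10b_1^{2/3}$.

Let $B',K'$ be $B,K$ without their first row and column. Let $v$ be the first column of $K$ without its first entry, and put $\beta=\sum_{j\ge2}b_j^2$. The Schur complement formula gives
\begin{equation}\label{eq:w}
1-O_{11}=\frac{2b_1^2w}{1+b_1^2w},\qquad w=(B'v)^\top(I+B'K'B')^{-1}B'v\in[0,|B'v|^2].
\end{equation}
Note that $w$ does not depend on $b_1$.

\emph{A bound for small $\beta$.} Apply Lemma \ref{inv} to the projector $\Pi_2$. It shows that a rotation by the angle $2\arctan K_{12}$ is uniform, so $K_{12}$ is standard Cauchy. The law of $v$ is orthogonally invariant. By the Cram\'er--Wold theorem, $v\overset d=g/|g_0|$ for independent standard Gaussians $g\in\R^{n-1}$ and $g_0\in\R$. Bounding the density of $g_0$ by $(2\pi)^{-1/2}$ gives $\E[\rho^2/(g_0^2+\rho^2)]\le\sqrt{\pi/2}\,\rho$ for $\rho>0$. Taking $\rho=b_1|B'g|$ in \eqref{eq:w}, we get
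\begin{equation}\label{eq:small}
u\le3b_1\sqrt\beta .
\end{equation}

\emph{A bound for large $\beta$.} To study $w$, temporarily set $b_1=1$. Then $z:=O_{11}=(1-w)/(1+w)$, and the diagonal entries of $C,D$ in \eqref{eq:mobius} satisfy $c_1=0$, $d_1=1$. Put $Y=H(I+CH)^{-1}$. For $j\ge2$ let $\Omega=e_1e_j^\top-e_je_1^\top$. Along the measure-preserving flow $H\mapsto He^{t\Omega}$ we have $\dot Y=Y\Omega(I-CY)$, and hence
\[
\dot Y_{11}=-Y_{1j}-c_jY_{11}Y_{j1},\qquad \dot Y_{1j}=Y_{11}(1-c_jY_{jj}).
\]
The derivative of $\E[Y_{11}Y_{1j}]$ is zero. Multiplying this identity by $d_j^2$ and using \eqref{eq:mobius} yields
\[
\E\big[z^2(1-c_jO_{jj})\big]=\E\big[O_{1j}^2+c_jzO_{1j}O_{j1}\big].
\]
Sum over $j\ge2$. The right side is at most $2$ because $O$ is orthogonal. On the left, $1-c_jO_{jj}\ge1-c_j\ge b_j^2$. Thus $\E z^2\le2/\beta$, and $\Pr[w>3]=\Pr[z<-1/2]\le8/\beta$. Returning to the original $b_1$, \eqref{eq:w} gives
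\begin{equation}\label{eq:large}
u\le6b_1^2+16/\beta .
\end{equation}
Use \eqref{eq:small} if $\beta\le4b_1^{-2/3}$, and \eqref{eq:large} otherwise.
\end{proof}

\begin{lemma}[Schatten Moments]\label{moment}
Let $p\ge1$ and $\Psi=\diag(a_i)$ with $a_i\in[0,1]$. Suppose a random orthogonal $O$ satisfies $\E(I-O)(I-O)^\top\preceq20\Psi^{2p}$. Then $I-O=\Psi Z$, where for every fixed $Y$
\[
\big(\E\|YZ\|_p^p\big)^{1/p}\le10\|Y\|_p,\qquad\big(\E\|Z\|_\infty^p\big)^{1/p}\le10(\operatorname{rank}\Psi)^{1/p}.
\]
\end{lemma}
\begin{proof}
The rows of $I-O$ with $a_i=0$ vanish almost surely. Let $Z$ be $I-O$ with each remaining row divided by its $a_i$. If $p\le2$, then $\E ZZ^\top\preceq20I$, and concavity of $M\mapsto\tr M^{p/2}$ gives the first bound.

If $p>2$, write $Z=\sum_{h\ge0}Z_h$, where $Z_h$ keeps the rows with $2^{-h-1}<a_i\le2^{-h}$. Then $\|Z_h\|_\infty\le2^{h+2}$ and $\E Z_hZ_h^\top\preceq20\cdot2^{-h(2p-2)}I$. By Lemma \ref{known}(3),
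\[
\E\|YZ_h\|_p^p\le2^{(h+2)(p-2)}\tr\big((Y^\top Y)^{p/2}\,\E Z_hZ_h^\top\big)\le\big(5\cdot2^{-h}\|Y\|_p\big)^p .
\]
Take $p$-th roots and sum over $h$. For the second bound, let $Y$ be the projector onto the range of $\Psi$.
\end{proof}

\begin{lemma}[Selection]\label{select}
Let $d\ge1$ and $n_0=2^{d+1}-1$. Call $\ell\in\{0,\dots,d\}^{n_0}$ \emph{balanced} if each level $h$ occurs exactly $2^h$ times. Let $\pi:\{0,\dots,d\}^{n_0}\to\R^{n_0}$. Suppose that for balanced $\ell$, $\pi(\ell)$ is a probability vector that vanishes where $\ell_i=d$. Then there are $\ell,\ell'$ with $\ell'-\ell\in\{0,1\}^{n_0}$ and $\sum_i|\pi_i(\ell)-\pi_i(\ell')|\ge1/4$.
\end{lemma}
\begin{proof}
Let $\ell$ be a uniformly random balanced vector and $m_h=\E\sum_{i:\ell_i=h}\pi_i(\ell)$. Then $\sum_hm_h=1$ and $m_d=0$. For $e\in\{0,1\}$, form $\ell^e$ as follows. For each $h<d$ of parity $e$, move all coordinates of level $h$ to level $h+1$, and move a uniformly random half of those originally at level $h+1$ to level $h$. The pair $(\ell,\ell^e)$ is exchangeable, so for these $h$
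\[
\E\sum_{i:\ell_i=h}\big(\pi_i(\ell)-\pi_i(\ell^e)\big)=m_h-\tfrac12m_{h+1}.
\]
Over all $h<d$, the right sides sum to at least $1/2$. Hence for some $e$ and some outcome, $\pi(\ell)$ and $\pi(\ell^e)$ have total variation distance at least $1/4$, that is, $\ell_1$-distance at least $1/2$. One of them is at $\ell_1$-distance at least $1/4$ from $\pi(\max(\ell,\ell^e))$.
\end{proof}

\begin{lemma}[Stability Implies Connectivity]\label{transfer}
If $W_2(R(X),R(X');\|\cdot\|_2)\le c\|X-X'\|_2$ for all $X,X'$, then $\kappa(R)\le c^2$. When $R$ and $t$ are the identity, $\lambda_j/\sigma^2\to\mu_j$ as $\sigma\to0$.
\end{lemma}
\begin{proof}
Let $g$ be bounded and $h(z)=\E g(z+\sigma\xi)$. The first two derivatives of $h$ are bounded, and $\sigma\nabla h(z)=\E[(g(z+\sigma\xi)-h(z))\xi]$. Hence $\sigma^2|\nabla h(z)|^2\le\Var g(z+\sigma\xi)$.

Define $F(X)=\E h(t(R(X)))$ and $v(X)=\Var(g(x)\mid X)$ for every matrix $X$. Both functions are Lipschitz, and $F=Tg$. Couple $R(X)$ and $R(X')$ optimally and use the same $t$. Taylor's theorem, Cauchy--Schwarz and the law of total variance give
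\[
|F(X')-F(X)|\le\frac c\sigma\sqrt{v(X)}\,\|X'-X\|_2+O(\|X'-X\|_2^2).
\]
So $|\nabla F|^2\le c^2v/\sigma^2$ Lebesgue-almost everywhere. The mollifications $F_\rho$ of $F$ therefore converge uniformly to $F$ and satisfy
\[
\limsup_{\rho\to0}\E|\nabla F_\rho(X)|^2\le\frac{c^2}{\sigma^2}\E v(X)=\frac{c^2}{\sigma^2}\big(\|g\|^2-\|Tg\|^2\big).
\]
Both statements hold uniformly on the unit sphere of a finite-dimensional space of bounded functions $g$.

If $\lambda_j<\lambda<1$, there is a $j$-dimensional such space on which $\|Tg\|^2\ge(1-\lambda)\|g\|^2$. Its mollified image gives $\mu_j\le c^2\lambda/(\sigma^2(1-\lambda))$. Letting $\lambda\downarrow\lambda_j$ proves the first claim, which is trivial if $\lambda_j=1$.

For the second claim, the first gives $\liminf\lambda_j/\sigma^2\ge\mu_j$. Conversely, the test functions defining $\mu_j$ may be taken compactly supported. For such $F$, the Gaussian Poincar\'e inequality gives $\langle F,LF\rangle\le\sigma^2\E|\nabla F(X+\sigma\xi)|^2$. The min-max principle then gives $\limsup\lambda_j/\sigma^2\le\mu_j$.
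\end{proof}

\begin{lemma}[after \citealp{haochen}]\label{probe}
If the coordinates of $f$ span all eigenfunctions of $L$ with eigenvalue below $\lambda>0$, then $\mathcal E(f)\le\alpha+4\alpha/\lambda$.
\end{lemma}
\begin{proof}
Let $g(x)$ be the one-hot vector of $y_x$. Then $\langle g,Lg\rangle\le\E|g(x)-e_{y_X}|^2=2\alpha$. So the projection $\hat g$ of $g$ onto those eigenfunctions has $\E|g-\hat g|^2\le2\alpha/\lambda$. Whenever $\arg\max\hat g(x)\ne y_x$, we have $|g(x)-\hat g(x)|^2\ge1/2$. Apply Markov's inequality and add $\Pr[y_x\ne y_X]$.
\end{proof}

\section{Proofs of main results}\label{proofs}

\subsection*{Proof of Theorem \ref{main}}
By scaling, assume $\delta=12$.

\textbf{Step 1: The rule.} Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and is positive exactly on $(-3,3)$. For $j\in\mathbb Z$ put $\psi_j(u)=\psi(u-3j)$. We call $(3j-3,3j+3)$ the $j$-th \emph{window} and $[3j-2,3j+2]$ its \emph{plateau}. Windows of equal parity are disjoint. Any two numbers at distance at most $1$ lie in a common plateau.

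Let $r=\lceil3p\rceil$. Take independent copies $K_j$ of $K$ and an independent uniform sign matrix $\Sigma$. For $S=V\Theta V^\top$ with $V$ orthogonal, define
\begin{equation}\label{eq:rule}
O_e(S)=\Cay\Big(\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\psi_j(S)^rK_j\,\psi_j(S)^r\Big),\qquad
U(S)=O_0(S)\,V\,O_1(\Theta)\,\Sigma .
\end{equation}
The matrix $O_e(S)$ is a product of independent rotations of the spectral subspaces of the windows of parity $e$. By Lemma \ref{inv}, its law is unchanged by left or right multiplication by rotations of the spectral subspaces of their plateaus. Also $O_e(QSQ^\top)\overset d=QO_e(S)Q^\top$ for $Q\in O(n)$.

Each window has length $6$, so column $i$ of $U(S)$ involves only eigenvalues within $12$ of $\theta_i$. For the same reason $\|O_e(S)SO_e(S)^\top-S\|_\infty\le6$, which gives $\|S-U\Theta U^\top\|_\infty\le12$. The block structure also gives \emph{locality}: the matrix $U(S)\Pi_k$ is unchanged if we set $K_j=0$ for windows contained in $(-\infty,\theta_k-6]$.

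\textbf{Step 2: The law is well defined and continuous.} Any other eigenbasis is $VQ$ with $Q$ orthogonal and commuting with $\Theta$. We can write $Q=Q_0\Sigma'Q_1$, where $\Sigma'$ is a sign matrix and $Q_e$ is a product of rotations of eigenspaces of $\Theta$ lying in plateaus of parity $e$. In law, $O_0(S)$ absorbs $VQ_0V^\top$ and $O_1(\Theta)$ absorbs $Q_1$. Moreover,
\[
\Sigma'O_1(\Theta)\Sigma=(\Sigma'O_1(\Theta)\Sigma')(\Sigma'\Sigma)\overset d=O_1(\Theta)\Sigma .
\]
So the law of $U(S)$ does not depend on $V$, and $U(QSQ^\top)\overset d=QU(S)$ for all $Q\in O(n)$.

If $S_\nu\to S$, every subsequence has a further subsequence whose eigenbases converge to an eigenbasis of $S$. Along it, \eqref{eq:rule} converges pointwise. Hence the law is continuous in $W_p$.

\textbf{Step 3: Reduction to a derivative bound.} Let $S_t$ run along the segment $[S,S']$. By continuity we may perturb $S$ to have simple spectrum. For a small enough perturbation, each $S_t$ has at most $N$ eigenvalues above $\theta_k(S_t)-13$.

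Call a time \emph{regular} if, near it, the spectrum is simple and the index sets $I_j=\{i:\psi_j(\theta_i)>0\}$ are constant. All but finitely many times are regular. Indeed, the discriminant of $S_t$ is a nonzero polynomial in $t$. For each of the finitely many relevant window endpoints $c$, the polynomial $\det(S_t-cI)$ has finitely many zeros or vanishes identically. In the latter case, one eigenvalue is constantly $c$ near each time of simple spectrum.

A continuous curve in a metric space whose upper speed is at most $c$ outside a finite set is $c$-Lipschitz. So it suffices to bound the speed at a regular time, which we call $t=0$. By Step 2 we may assume $S_0=\Theta$. Write $S_t=V_t\Theta_tV_t^\top$ smoothly, with $V_0=I$ and $\dot V_0=\Omega$. Then $\Omega$ is skew-symmetric, and
\begin{equation}\label{eq:sdot}
\dot S_{il}=\Omega_{il}(\theta_l-\theta_i)\quad(i\ne l),\qquad\dot S_{ii}=\dot\theta_i .
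\end{equation}
By locality we may discard the windows contained in $(-\infty,\theta_k-7]$ for all small $t$. The retained windows contain at most $N$ eigenvalues.

\textbf{Step 4: The speed of one layer.} Fix a parity $e$, and let $j$ range over the retained windows of that parity. For $i\in I_j$ put $a_i(t)=\psi_j(\theta_i(t))$, and put $a_i(t)=0$ for all other $i$. Write $a_i=a_i(0)$, $b_i=a_i^r$ and $\Psi=\diag(a_i)$. Let $B_t$ be diagonal, with entries $a_i(t)^r$ on $\bigcup_jI_j$ and $1$ elsewhere. Define a skew-symmetric matrix $\Gamma$ by
\[
\Gamma_{il}=-\Omega_{il}\,\frac{(a_i+a_l)\,b_ib_l}{a_lb_i^2+a_ib_l^2}
\]
when $i,l$ lie in the same $I_j$, and $\Gamma_{il}=0$ otherwise. Set
\[
M=\sum_j\psi_j(\Theta)^rK_j\psi_j(\Theta)^r,\qquad\Phi_t=V_tB_te^{t\Gamma}B_0^{-1},\qquad O(t)=\Cay(\Phi_tM\Phi_t^\top).
\]
Since $\Gamma$ is block diagonal, $\Phi_t\psi_j(\Theta)^r=\psi_j(S_t)^rV_te^{t\Gamma}$. The orthogonal factor $V_te^{t\Gamma}$ only conjugates the $K_j$. Hence $O(t)\overset d=O_e(S_t)$, and $O:=O(0)=O_e(\Theta)$.

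Let $\Xi=\dot\Phi_0=\Omega+\dot B_0B_0^{-1}+B_0\Gamma B_0^{-1}$. Using $2M(I+M)^{-1}=I-O$, we find
\begin{equation}\label{eq:odot}
\dot O=-(I+M)^{-1}\Xi(I-O)-(I-O)\Xi^\top(I+M)^{-1},\qquad\|(I+M)^{-1}\|_\infty\le1 .
\end{equation}
The same formula at nearby times, with $\dot\Phi_t\Phi_t^{-1}$ in place of $\Xi$, bounds the difference quotients of $O(t)$ uniformly in $M$. They therefore converge in $L^p$.

We claim that
\begin{equation}\label{eq:xi}
\un{\Xi\Psi}\lesssim r\un{\dot S}.
\end{equation}
Put $\Delta_{il}=\psi_j^{[1]}(\theta_l,\theta_i)\dot S_{il}$ for $l\in I_j$, and let the other columns of $\Delta$ be zero. Lemma \ref{mult} requires no regularity in the first variable, so $\un\Delta\lesssim\un{\dot S}$. If $i,l$ do not lie in a common $I_j$, then \eqref{eq:sdot} gives $(\Xi\Psi)_{il}=\Omega_{il}a_l=\Delta_{il}$. If $i\ne l$ lie in the same $I_j$, then $\Delta_{il}=\Omega_{il}(a_l-a_i)$, and the choice of $\Gamma$ gives
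\[
(\Xi\Psi)_{il}=\Omega_{il}\,\frac{a_l^{2r}-a_i^{2r}}{a_i^{2r-1}+a_l^{2r-1}}=G_{il}\Delta_{il},\qquad
G_{il}=\sum_{h=1}^r\frac{\cosh\big((h-\frac12)\log(a_i/a_l)\big)}{\cosh\big((r-\frac12)\log(a_i/a_l)\big)} .
\]
On the diagonal, $(\Xi\Psi)_{ii}=r\dot a_i=G_{ii}\Delta_{ii}$. Extend $G$ by zero outside the blocks. By Lemma \ref{known}(2), it is positive semidefinite with diagonal at most $r$. Lemma \ref{known}(1) and the pinching inequality give $\un{\Xi\Psi}\le(r+2)\un\Delta$, which proves \eqref{eq:xi}.

Applying Lemma \ref{fade} to each block gives $\E(I-O)(I-O)^\top\preceq20\Psi^{2r/3}\preceq20\Psi^{2p}$. So Lemma \ref{moment} applies, and $\Xi(I-O)=(\Xi\Psi)Z$. The second term of \eqref{eq:odot} obeys the same bounds as the first because $O^\top\overset d=O$. Together with \eqref{eq:xi}, this yields
\begin{equation}\label{eq:speed}
\big(\E\|\dot O\|_p^p\big)^{1/p}\lesssim p\|\dot S\|_p,\qquad
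\big(\E\un{\dot O}^p\big)^{1/p}\lesssim pN^{1/p}\un{\dot S}.
\end{equation}

\textbf{Step 5: Absorbing the fast rotations.} Let $\chi(u)=u/\max(1,u^2)$, an odd function in $H^1(\R)$. Put $\Omega^{\rm far}_{il}=\chi(\theta_l-\theta_i)\dot S_{il}$. Lemma \ref{mult} gives $\un{\Omega^{\rm far}}\lesssim\un{\dot S}$.

By \eqref{eq:sdot}, the skew-symmetric matrix $\Omega-\Omega^{\rm far}$ is supported on pairs with $|\theta_i-\theta_l|<1$. Assign each such unordered pair to one plateau containing both eigenvalues. This splits
\[
\Omega-\Omega^{\rm far}=\Omega^0+\Omega^1+\Omega^2
\]
according to whether the plateau is retained and even, retained and odd, or discarded. These three matrices may be arbitrarily large.

Let $O_0(t)$ be given by Step 4 for $e=0$ and the path $S_t$. Let $O_1(t)$ be given by Step 4 for $e=1$ and the path $\Theta_t$, which satisfies $\un{\dot\Theta}\le\un{\dot S}$ by pinching. The two processes are independent. Define
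\[
U_t=O_0(t)V_tO_1(t)\Sigma\Pi_k,\qquad
\bar U_t=O_0(0)\,e^{t\Omega^0}e^{t\Omega^1}e^{t\Omega^2}\,O_1(0)\Sigma\Pi_k .
\]
Then $U_t\overset d=U(S_t)\Pi_k$. The columns of $O_1(0)\Sigma\Pi_k$ are supported where $\theta_i>\theta_k-6$, so $e^{t\Omega^2}$ fixes them. In law, $O_0(0)$ absorbs $e^{t\Omega^0}$ and $O_1(0)$ absorbs $e^{t\Omega^1}$. Hence $\bar U_t\overset d=U(S_0)\Pi_k$ for every $t$.

Under this coupling, $U_0=\bar U_0$ and
\[
\frac{d}{dt}\Big|_{t=0}(U_t-\bar U_t)=\big(\dot O_0O_1+O_0\Omega^{\rm far}O_1+O_0\dot O_1\big)\Sigma\Pi_k .
\]
The bound on $\Omega^{\rm far}$ and \eqref{eq:speed} now give the speeds required for \eqref{eq:ui} and, with $k=n$, for \eqref{eq:schatten}. \hfill$\Box$

\subsection*{Proof of Theorem \ref{sharp} and Corollary \ref{allnorms}}
\textbf{Upper bound.} If $p\le\log n$, use \eqref{eq:schatten}. Otherwise use \eqref{eq:ui} with $k=n$ for the rule with parameter $\log n$, noting that $n^{1/\log n}=e$.

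\textbf{Lower bound.} Let $d=\lfloor\min\{p,\log_2(n+1)-1\}\rfloor\ge1$. For $\ell$ as in Lemma \ref{select}, let $S(\ell)$ be diagonal with entries $-2\delta\ell_i/d$, padded to size $n$ with entries $-2\delta$. Let $u$ be the first column of $U(S(\ell))$, and put $\pi_i(\ell)=\E u_i^2$ for $i\le n_0$.

For balanced $\ell$ we have $\theta_1=0$, so $u$ vanishes on the entries equal to $-2\delta$. Thus Lemma \ref{select} applies. For unit vectors, $\sum_i|u_i^2-u_i'^2|\le2|u-u'|$. So the pair given by the lemma has $W_1$-distance at least $1/8$, while
\[
\|S(\ell)-S(\ell')\|_p\le\frac{2\delta}d\,2^{(d+1)/p}\le\frac{8\delta}d .
\]
Hence $c(n,p,\delta)\ge d/(64\delta)\gtrsim\min\{p,\log n\}/\delta$.

\textbf{The corollary.} Take $p=1+\log(n/\gamma)$. For $S\ne S'$, apply \eqref{eq:ui} with $k=n$ to the norm
\[
\un Y=\max_{h\le n}\frac{s_1(Y)+\dots+s_h(Y)}{s_1(S-S')+\dots+s_h(S-S')}.
\]
By Markov's inequality, $\un{U(S)-U(S')}\lesssim p/\delta$ with probability at least $1-e^{-p}\ge1-\gamma$. Ky Fan dominance finishes the proof. \hfill$\Box$

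\subsection*{Proof of Theorem \ref{features}}
Note that $\operatorname{dist}(f,f^0)=\|(U(I-L)-U(I-L^0))\Pi_k\|_\infty$.

\textbf{Upper bound.} For a vector $v=D^{1/2}g$,
\[
v^\top(L-L^0)v=\frac12\sum_{y_x\ne y_{x'}}A(x,x')(g(x)-g(x'))^2\in\Big[0,\ 2\sum_x\eta_xv_x^2\Big].
\]
So $0\preceq L-L^0\preceq2\eta I$, and along the segment the $i$-th Laplacian eigenvalue stays in $[\lambda_i-2\eta,\lambda_i]$. The count in Theorem \ref{main} is therefore at most $N$. Apply \eqref{eq:ui} in the operator norm with $p=1+\log N$.

\textbf{Lower bound.} Put $\eta=\delta/d\le3\delta/\log_2N$. The views are the vertices of $n_0=2^{d+1}-1$ disjoint cubes $\{0,1\}^d$. Given $\ell$, call the directions $1,\dots,d-\ell_i$ of cube $i$ active.

To draw an original sample, pick a uniform vertex. For each active direction, with probability $2\eta$ the sample is the edge at that vertex in that direction. With the remaining probability it is the vertex alone. This is possible because $2\eta d\le1$. A view is a uniform vertex of the sample. In the resulting graph $\mathcal G(\ell)$ the degrees are uniform, and a positive pair differs in each active direction with probability $\eta$. The largest Laplacian eigenvalue on cube $i$ is $2\eta(d-\ell_i)$.

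Let $u$ be the last column of $U(I-L)$, and let $\pi_i(\ell)$ be the expected squared norm of $u$ on cube $i$. For balanced $\ell$, the largest Laplacian eigenvalue is $2\delta$, and $L$ vanishes on the cubes of level $d$. So $u$ vanishes there, and Lemma \ref{select} gives a pair $\ell,\ell'$.

On each cube with $\ell_i'>\ell_i$, label the views by bit number $d-\ell_i$. Label all other views $0$. Then $\mathcal G(\ell')$ is the clean graph of $\mathcal G(\ell)$, and $\eta_x\le\eta$ for all $x$. Since $uu^\top=I-U\Pi_kU^\top$, every coupling satisfies
\[
\tfrac14\le\E\|uu^\top-u'u'^\top\|_1\le2\E\|uu^\top-u'u'^\top\|_\infty\le4\E\operatorname{dist}(f,f^0).\tag*{$\Box$}
\]

\subsection*{Proof of Theorem \ref{svd}}
Put $\delta=\log(1+\varepsilon)\asymp\varepsilon$. Fix a smooth even function $\phi$ that is nondecreasing on $[0,\infty)$ and equals $\log u$ for $u\ge1$. If $s_{q+1}(X)>0$, choose $0<\tau\le s_{q+1}/4$ and set
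\[
S^\tau(X)=\phi\big((XX^\top)^{1/2}/\tau\big)+(\log\tau)I,\qquad P=U\Pi_qU^\top,
\]
where $U=U(S^\tau(X))$ is given by Theorem \ref{main}, with $V$ an ordered left singular basis of $X$. The eigenvalues of $S^\tau(X)$ that depend on $\tau$ are at most $\log(s_{q+1}/4)\le\theta_q-2\delta$. By locality, $P$ does not depend on $\tau$.

\textbf{Accuracy.} Property 1 of Definition \ref{trunc} follows from the localization of the columns of $U$. For property 2, columns $q+i,\dots,m$ span a subspace of codimension $i-1$ in the range of $I-P$. They involve only singular values at most $(1+\varepsilon)\max(s_{q+i},\tau)$. By the min-max principle, this number bounds $s_i((I-P)X)$. Let $\tau\to0$.

\textbf{Stability.} Let $\|\cdot\|$ be either of the two norms. It suffices to bound the upper speed at every $X$. If $X$ has rank at most $q$, property 2 and Mirsky's inequality give $\|R(X')-X\|\le3\|X'-X\|$.

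Otherwise let $s=s_{q+1}(X)$, and use $\tau=s/5$ for all $X'$ near $X$. Fix a smooth odd function $\zeta$ with $\zeta(u)=u$ on $[-3,3]$, $|\zeta|\le4$, and compactly supported derivative. Let $\hat X'$ be $X'$ with each singular value $u$ replaced by $s\zeta(u/s)$, and define $\hat X$ likewise. Applying Lemma \ref{mult} to $\phi$ and $\zeta$ on the symmetric dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ gives
\[
\|S^\tau(X)-S^\tau(X')\|\lesssim\|X-X'\|/s,\qquad\|\hat X-\hat X'\|\lesssim\|X-X'\|.
\]
The matrix $X'-\hat X'$ involves only singular directions of $X'$ above $3s>(1+\varepsilon)s_{q+1}(X')$, and $P'$ keeps these. So $R(X')=X'-(I-P')\hat X'$, and similarly for $X$. Therefore
\[
\|R(X)-R(X')\|\le\|X-X'\|+\|\hat X-\hat X'\|+4s\|P-P'\|.
\]
Finally, $\|P-P'\|\le2\|U-U'\|$. Apply \eqref{eq:schatten} or \eqref{eq:ui}, and the factors of $s$ cancel. \hfill$\Box$

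\subsection*{Proof of Theorem \ref{price}}
\textbf{Upper bound.} Combine Theorem \ref{svd} with Lemma \ref{transfer}.

\textbf{Lower bound.} Let $z$ be uniform on $[-25\varepsilon,25\varepsilon]$, and let $X=\diag(3I_{q-1},1+z,1-z)$, padded with zeros. This is the uniform law on a segment of length $50\sqrt2\,\varepsilon$, so $\mu_2=\pi^2/(5000\varepsilon^2)$. Take $t$ to be the identity, $\sigma=1/10$, and $g(x)=\operatorname{sign}(x_{qq}-x_{q+1,q+1})$.

With probability $0.98$ we have $|z|\ge\varepsilon/2$. Then $s_q>(1+\varepsilon)s_{q+1}$, so $R(X)$ is the truncated SVD. In this case Chebyshev's inequality gives $\Pr[g(x)\ne\operatorname{sign}z\mid X]\le2\sigma^2=0.02$. Overall, $\Pr[g(x)\ne\operatorname{sign}z]\le0.04$.

It follows that $\langle g,Lg\rangle\le0.16$ and $\Var g\ge0.99$, so $\lambda_2\le1/2$. The definition of cost now forces $\kappa(R)\ge\sigma^2\mu_2\gtrsim\varepsilon^{-2}$. Truncated SVD is an $\varepsilon$-truncation for every $\varepsilon$, so its cost is infinite.

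\textbf{Classification error.} Up to an additive constant, $\mathcal L_{spe}(f)$ is the squared Hilbert--Schmidt distance between $T^*T$ and $\sum_{i\le k}f_i\otimes f_i$. By the Eckart--Young theorem, a minimizer spans all eigenfunctions with eigenvalue below $\lambda_{k+1}$. Apply Lemma \ref{probe} and the bound on $\kappa(R)$. \hfill$\Box$

\section{Discussions with related works}\label{discussion}
\citet{epasto} construct a distribution on the $\delta$-maximal coordinates of a vector that is $O(\min\{p,\log n\}/\delta)$-Lipschitz from $\ell_p$ to $\ell_1$, and they show that the logarithm is needed for $p=\infty$. Our lower bound reduces to that problem, and Lemma \ref{select} is a version of their obstruction suited to all $p$ and to augmentation graphs. The new part is the upper bound: the same order is attainable for a whole orthonormal basis under noncommuting perturbations.

The law in \eqref{eq:mobius} is a Poisson kernel on the orthogonal group. Such kernels, and the matrix Cauchy law of $K$, are classical \citep{hua,neretin}. The bound on the multiplier $G$ is the standard argument for the Heinz inequalities \citep{bhatia2}, and Lemma \ref{mult} is a standard type of multiplier criterion. Lemma \ref{transfer} combines the variance bound of \citet{cacoullos} with the passage from transport bounds to gradient bounds in \citet{kuwada}. Its case $j=2$ without a reduction corresponds to the spectral gap of the proximal sampler \citep{proximal}.

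\section{Limitations}
\begin{itemize}
\item The results concern population graphs and spectral features. We do not analyze network training, the absolute constants are not optimized, and we report no experiments.
\item Theorem \ref{price} needs a Gaussian component in the augmentation and a fresh truncation for each view. It allows cropping but claims no additional connectivity from it. It does not assert that compression lowers labeling error on every dataset.
\item The rule in Theorem \ref{main} depends on $p$. The lower bound in Theorem \ref{features} uses $k=N-1$, so it does not establish the need for the logarithm at every pair $(k,N)$.
\end{itemize}

\end{document}
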